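# ADMISSIBLE LINEAR ESTIMATORS OF A MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

A density estimator is linear if it is an average of functions of single observations. We determine which linear estimators are admissible among all estimators, under mean integrated squared error, at a fixed sample size $n\ge3$. The estimator is assumed to have finite risk, to integrate to 1 and not to vanish identically on a set of positive measure. It is then admissible if and only if it is a histogram, where the cells may carry arbitrary fixed shapes and the cell frequencies may be shrunk by a common factor toward fixed values. Consequently, on $\mathbb R^d$, the maximum risk of such an admissible estimator over just $d+1$ normal densities is at least of order $n^{-2/(d+2)}$.

**Introduction.** Let $X_1,\dots,X_n$ be independent with density $f$ on a Borel set $\Omega\subset\mathbb R^d$. A linear estimator of $f$ has the form

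$$\hat f_{n,K}(y)=\frac1n\sum_{i=1}^nK(y,X_i),$$

where $K$ is measurable and each $K(\cdot,x)$ is square integrable. Kernel estimators, orthogonal series estimators, frequency polygons and histograms are all linear [Whittle (1958), Walter and Blum (1979)]. Densities are taken with respect to a $\sigma$-finite Borel measure, written $dx$, so spheres and discrete spaces are included. Let $\mathcal F$ be the class of all square integrable densities. The risk of an estimator $\hat f$ is

$$\operatorname{MISE}_f(\hat f)=E_f\|\hat f-f\|^2,$$

where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$.

Cline (1988) asked when a kernel estimator, $K(y,x)=\kappa(y-x)$, can be improved uniformly. He compared kernels with one another, at all sample sizes at once, and arrived at the criterion that the Fourier transform of $\kappa$ lie in $[0,1]$. He also drew an analogy with James–Stein estimation, where the improvement comes from leaving the linear class. We take up the question in that unrestricted form. With $n$ fixed, an estimator is *admissible* if no estimator of any kind has MISE as small for every $f\in\mathcal F$ and smaller for some $f$.

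We require no continuity, symmetry or positivity of $K$, only the following.

(A) $\int\|K(\cdot,x)\|^2f(x)\,dx<\infty$ for every $f\in\mathcal F$, so that MISE is finite.

(B) $\int K(y,x)\,dy=1$ for almost every $x$.

(C) The set of $y$ for which $K(y,\cdot)=0$ a.e. is null.

Let $B_1,B_2,\dots$ be a finite or countable partition of $\Omega$, up to null sets, and let $g_j\in\mathcal F$ be positive on $B_j$ and zero elsewhere. Let $0<\lambda\le1$ and $w_j\ge0$, with $\lambda+\sum w_j=1$. We call $\hat f_{n,K}$ a *histogram* if

$$K(\cdot,x)=\lambda g_j+\sum_iw_ig_i\quad\text{for almost every }x\in B_j.\tag{1}$$

In that case $\hat f_{n,K}=\sum_j(\lambda N_j/n+w_j)g_j$, where $N_j$ counts the observations in $B_j$. The ordinary histogram has $\lambda=1$ and uniform $g_j$.

Theorem 1 shows that, for $n\ge3$ and under (A)–(C), the admissible linear estimators are exactly the histograms. Every other one is inadmissible in any submodel of $\mathcal F$ that contains a positive density, however smooth its members are. Since histograms converge slowly, linearity, admissibility and a fast rate cannot be had together (Corollary 3).

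The improvement rests on a simple observation. If $h(y;x_1,\dots,x_n)$ changes sign when $y$ and $x_1$ are exchanged, then $E_f\langle h,f\rangle=0$ for every $f$. Any reduction of $\|\hat f\|$ obtained by adding such an $h$ therefore reduces the risk. We construct one explicitly unless $\hat f$ satisfies a certain identity on triples of points. The identity is Kolmogorov's (1936) reversibility criterion, on cycles of length three, for the chain that replaces $X_1$ by a draw from the estimate. The main work is to solve it for $K$. We do not claim that the gain in risk is large.

The closest precedents are the classifications of admissible linear estimators of a normal mean vector by Cohen (1966) and of a Poisson mean vector by Brown and Farrell (1985). Both problems are finite dimensional. Brown and Farrell, arguing through limits of Bayes rules, also found that few linear rules survive. Eaton (1992) linked admissibility with reversible chains in a different way, through recurrence. For densities, Gajek (1986) and Glad, Hjort and Ushakov (2003) improve estimators that are not themselves densities, and Rigollet (2006) matches or improves on a large class of kernel estimators asymptotically.

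There is also a Bayesian counterpart. West (1991) studied whether kernel estimators can be coherent predictive densities. Berti, Dreassi, Leisen, Pratelli and Rigo (2023) and Sariev and Savov (2024) describe the exchangeable sequences with a linear predictive rule. They assume a probability law under which the rule holds at every sample size, which admissibility at one $n$ does not supply. The sufficiency half of Theorem 1 adapts the standard stepwise Bayes argument for multinomial problems [see Alam (1979) and Brown (1981)]. The necessity half is the substance of this paper.

The theorem and four corollaries are proved below. The examples at the end include two showing that the classification fails for $n=2$ and for $L_1$ loss.

**Results.** An estimator is a jointly measurable real function $\hat f(y;x_1,\dots,x_n)$ that is square integrable in $y$. A density is *positive* if it is positive a.e. Fix a measurable $\omega$ with $0<\omega\le1$ and $\int\omega\le1$. Normalizing $\omega$ shows that $\mathcal F$ has positive members.

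THEOREM 1. *Let $n\ge3$ and let $K$ satisfy* (A)–(C). *Then $\hat f_{n,K}$ is admissible if and only if it is a histogram. If it is not a histogram, some estimator has MISE no larger at every $f\in\mathcal F$ and strictly smaller at every positive $f\in\mathcal F$.*

The proof uses three lemmas. The first applies to any estimator $\hat f$, linear or not. Suppress $x_2,\dots,x_n$ and write $P_{ba}=\hat f(b;a,x_2,\dots,x_n)$. For points $a,b,c$, put

$$\begin{aligned}
\Delta(a,b,c)&=P_{ba}P_{cb}P_{ac}-P_{ab}P_{bc}P_{ca},\\
S(a,b,c)&=P_{ac}P_{cb}+P_{ca}P_{cb}+P_{ca}P_{bc},\\
T(a,b,c)&=1+|P_{ab}|+|P_{ba}|+|P_{ac}|+|P_{ca}|+|P_{bc}|+|P_{cb}|,
\end{aligned}$$

and $W=\omega(a)\omega(b)\omega(c)T^{-6}$. Define

$$h(b;a)=-\int W\Delta S\,dc,\qquad G(a)=\iint W\Delta^2\,db\,dc.\tag{2}$$

Both are evaluated at the sample, with $a=X_1$.

LEMMA 1. *For every estimator $\hat f$ and every $f\in\mathcal F$,*

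$$\operatorname{MISE}_f(\hat f+h/2)\le\operatorname{MISE}_f(\hat f)-\tfrac14E_fG.$$

PROOF. We have $|\Delta|\le T^3$ and $|S|\le T^2$. Hence $|h(b;a)|\le\omega(a)\omega(b)$, and all integrals below converge absolutely.

The function $\Delta$ changes sign under every transposition of its arguments, $W$ is symmetric, and $S$ is symmetric in $a,b$. Thus $h(b;a)=-h(a;b)$. Integrating against $f(a)f(b)$ gives

$$E_f\langle h,f\rangle=0.\tag{3}$$

Direct expansion shows that

$$P_{ba}S(a,b,c)-P_{ca}S(a,c,b)=\Delta(a,b,c).$$

Averaging over the exchange of $b$ and $c$, we obtain

$$\langle h,\hat f\rangle=-\iint W\Delta SP_{ba}\,db\,dc=-G/2.\tag{4}$$

Both $\int WS^2\,dc$ and $|P_{ba}|\int WS^2\,dc$ are at most 1. By the Cauchy–Schwarz inequality,

$$\|h\|^2\le G,\qquad\int h^2|\hat f|\le G.\tag{5}$$

The change in loss is therefore

$$\langle h,\hat f\rangle+\tfrac14\|h\|^2-\langle h,f\rangle\le-\tfrac14G-\langle h,f\rangle.$$

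Take expectations and use (3). □

The improvement is strict at every positive density where the risk is finite, unless

$$\Delta=0\quad\text{for almost every }(a,b,c,x_2,\dots,x_n).\tag{6}$$

We now solve (6) for linear estimators. Write $K_{ba}=K(b,a)$ and $v_a=v(a)$, and for $v\in L^2$ let

$$Q(v)=(K_{ba}+v_b)(K_{cb}+v_c)(K_{ac}+v_a)-(K_{ab}+v_a)(K_{bc}+v_b)(K_{ca}+v_c).$$

Then $n^3\Delta=Q(v)$ with $v=\sum_{i=2}^nK(\cdot,x_i)$.

Let $\mathcal R\subset L^2$ be the essential range of $x\mapsto K(\cdot,x)$, that is, the set of points all of whose neighborhoods have preimages of positive measure. Since $L^2$ is separable, $K(\cdot,x)\in\mathcal R$ for almost every $x$. Let $V$ be the closed linear span of $\mathcal R-\mathcal R$. Fix $r_0\in\mathcal R$ and put $v_0=(n-1)r_0$.

LEMMA 2. *If $n\ge3$ and $\hat f_{n,K}$ satisfies* (6), *then $Q(v_0+u)=0$ a.e. for every $u\in V$.*

PROOF. The set of $v$ with $Q(v)=0$ a.e. is closed in $L^2$, because convergent sequences have a.e. convergent subsequences. By (6) it contains $\sum_{i=2}^nK(\cdot,x_i)$ for almost every $(x_2,\dots,x_n)$. It therefore contains every sum of $n-1$ elements of $\mathcal R$, with repetitions allowed.

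The cubic terms of $Q$ cancel. So for $r_1,\dots,r_m\in\mathcal R$,

$$t\mapsto Q\Big(v_0+\sum_it_i(r_i-r_0)\Big)$$

is a polynomial of degree at most 2. Since $n-1\ge2$, it vanishes a.e. at all nonnegative integer vectors with $\sum t_i\le2$. These points determine such a polynomial, so its coefficients vanish a.e. Now pass to the closure. □

LEMMA 3. *Suppose that $n\ge3$, that* (C) *and* (6) *hold, and that $\dim V\ge2$. Then*

$$K(y,x)=\gamma(y)+\sum_jk_j(y)1_{B_j}(x)\quad\text{a.e.}\tag{7}$$

*Here the $B_j$ are at least two and at most countably many disjoint sets of positive measure, $k_j$ is nonzero exactly on $B_j$, and $\gamma$ is a.e. a constant multiple of $k_j$ on $B_j$.*

PROOF. We first construct the cells. Let $e_1,e_2,\dots$ be dense in the unit ball of $V$. Put $e_0=\sum_{i\ge1}2^{-i}\xi_ie_i$, with the $\xi_i$ independent and uniform on $[0,1]$. The series $\sum2^{-i}|e_i|$ converges a.e. At a point of convergence where some $e_i$ is nonzero, $e_0$ is nonzero with probability 1. By Fubini's theorem we can fix the $\xi_i$ so that every member of $V$ vanishes a.e. off

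$$\Omega_1=\{e_0\ne0\}.$$

Choose Borel versions of the $e_i$ that vanish off $\Omega_1$, and let $V_0$ be the linear span of $e_0,e_1,\dots$.

For $a,b\in\Omega_1$, write $a\sim b$ if $e_i(a)/e_0(a)=e_i(b)/e_0(b)$ for all $i$. This measurable equivalence relation has three properties.

(i) On a class of positive measure, each $u\in V$ is a.e. a constant multiple of $e_0$.

(ii) The complement in $\Omega_1$ of any class has positive measure. Otherwise (i) would give $\dim V=1$.

(iii) If $b\not\sim a$ and $c\not\sim a$, some $u\in V_0$ has $u_a=0$ and $u_bu_c\ne0$. Indeed, there are $u',u''\in V_0$ vanishing at $a$ with $u'_b\ne0$ and $u''_c\ne0$, and one of $u'$, $u''$, $u'+u''$ will do.

Apply Lemma 2 to combinations of the $e_i$ with rational coefficients and use continuity in the coefficients. For almost every $(a,b,c)$, we find that $Q(v_0+u)=0$ for all $u\in V_0$ simultaneously. We may thus choose $u$ after choosing the triple. The part of this identity that is quadratic in $u$ reads

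$$u_bu_c(K_{ac}-K_{ab})+u_cu_a(K_{ba}-K_{bc})+u_au_b(K_{cb}-K_{ca})=0.\tag{8}$$

From here on, statements about points hold almost everywhere.

Let $a,b,c\in\Omega_1$ with $b\not\sim a$ and $c\not\sim a$. By (iii) and (8), $K_{ab}=K_{ac}$. In view of (ii), there is a measurable $\gamma$ on $\Omega_1$ with

$$K_{ab}=\gamma_a\quad\text{for }a,b\in\Omega_1,\ a\not\sim b.\tag{9}$$

Next let $B$ be a class of positive measure, and take $a,b\in B$ and $c\in\Omega_1\setminus B$. By (9), equation (8) with $u=e_0$ says that

$$s(a,b)=\frac{K_{ab}-\gamma_a}{e_0(a)}$$

is symmetric on $B\times B$. Also $K(\cdot,b)-K(\cdot,c)\in V$, so by (i) $s(a,b)$ does not depend on $a$. Hence $s$ equals a constant $s_B$ on $B\times B$.

Let $B_j$ enumerate the classes of positive measure with $s_B\ne0$, and put $k_j=s_{B_j}e_01_{B_j}$. Equivalent pairs lying in null classes form a null set, by Fubini's theorem. This proves (7) on $\Omega_1\times\Omega_1$. Since $K(\cdot,x)-r_0\in V$, (7) also holds for $y\notin\Omega_1$ if we set $\gamma=r_0$ there.

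It remains to treat $K_{ac}$ with $a\in\Omega_1$ and $c\notin\Omega_1$. Take $b\in\Omega_1$ with $b\not\sim a$. For $v\in v_0+V_0$ we have $K_{ca}+v_c=K_{cb}+v_c=n\gamma_c$, which is nonzero by (C). So $Q(v)=0$ reduces to

$$(\gamma_b+v_b)(K_{ac}-\gamma_a)=(\gamma_a+v_a)(K_{bc}-\gamma_b).$$

Subtract the case $v=v_0$ from the case $v=v_0+u$, with $u_a=0\ne u_b$. This gives $K_{ac}=\gamma_a$ and completes (7). There are at least two sets $B_j$, since otherwise $\mathcal R$ would have at most two points.

Finally take $a,b\in B_j$ and $c\in\Omega_1\setminus B_j$, and put $z=\gamma+v_0+te_0$. By (7),

$$0=Q(v_0+te_0)=z_c\,[k_j(b)z_a-k_j(a)z_b].$$

The bracket does not depend on $t$, and $z_c\ne0$ for all but one $t$. Hence

$$\gamma+v_0=n\gamma+(n-1)(r_0-\gamma)$$

is a multiple of $k_j$ on $B_j$. So is $r_0-\gamma$, by (i), because it agrees on $B_j$ with $r_0-K(\cdot,c)\in V$. Therefore so is $\gamma$. □

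PROOF OF THEOREM 1. Write $\hat f=\hat f_{n,K}$.

*Necessity.* Suppose that no estimator improves on $\hat f$ in the manner described in the theorem. We show that $\hat f$ is a histogram.

By Lemma 1, (6) holds. Also $\hat f\ge0$ a.e., since otherwise its positive part would be such an improvement. It follows that $K\ge0$ a.e., for if $\{x:K(y,x)<0\}$ has positive measure, so does its $n$th Cartesian power. Thus almost every $K(\cdot,x)$ is a density.

If $\dim V=0$, then $\hat f$ is a fixed density, positive by (C). This is a histogram with one cell. In the other cases we first establish (1) with at least two cells and $\lambda\ne0$, leaving the sign of $\lambda$ open.

Suppose $\dim V\ge2$, so that (7) holds. Each $\gamma+k_j$ is a density. Using two values of $j$, we see that $\gamma$ is nonnegative and integrable. Then $\int k_j=\lambda$ for every $j$, where $\lambda=1-\int\gamma$. On $B_j$, both $\gamma$ and $\gamma+k_j$ are nonnegative functions and multiples of $k_j$, and they are not both zero. So $k_j$ has constant sign there. Hence $\lambda\ne0$, and $g_j=k_j/\lambda$ is a density positive on $B_j$. The $B_j$ cover $\Omega$ up to a null set, since otherwise (7) and (B) would give $\int\gamma=1$. Thus $\gamma=\sum w_jg_j$ with $w_j\ge0$, which is (1).

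Suppose $\dim V=1$. Then $V$ is spanned by a difference of two densities, which takes both signs. The nonnegative members of the line $r_0+V$ therefore form a bounded segment, with endpoints $\gamma$ and $\gamma+u$, say. So

$$K(y,x)=\gamma(y)+\rho(x)u(y),\qquad0\le\rho\le1,$$

and $\rho$ is not a.e. constant. Let $B_1=\{u>0\}$ and $B_2=\{u<0\}$, and put $\sigma=n\gamma/u$ on their union. Then $\sigma\ge0$ on $B_1$ and $\sigma\le-n$ on $B_2$. Consequently,

$$\sigma_y+\rho_x\ge0\ \text{ for }y\in B_1,\qquad\sigma_y+\rho_x<0\ \text{ for }y\in B_2.\tag{10}$$

By Lemma 2, for almost every triple, $Q((n-1)\gamma+tu)$ vanishes identically in $t$.

If $u_c=0$, then $\gamma_c>0$ by (C). For $a\in B_1$ and $b\in B_2$ we then get

$$(t+\sigma_b+\rho_a)(t+\sigma_a+\rho_c)=(t+\sigma_a+\rho_b)(t+\sigma_b+\rho_c).$$

Matching the roots by (10) gives $\rho_a=\rho_b=\rho_c$. Since $\rho$ is not constant, $\{u=0\}$ must be null.

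Now take $a,b$ in one of $B_1,B_2$ and $c$ in the other. Then

$$(t+\sigma_b+\rho_a)(t+\sigma_c+\rho_b)(t+\sigma_a+\rho_c)=(t+\sigma_a+\rho_b)(t+\sigma_b+\rho_c)(t+\sigma_c+\rho_a).$$

By (10) the factors containing $\sigma_c$ must agree, so $\rho_a=\rho_b$. Thus $\rho$ is constant on each $B_i$, and the two constants differ. Cancelling the common factor leaves $(\sigma_a-\sigma_b)(\rho_a-\rho_c)=0$, so $\sigma$ is also constant on each $B_i$. Let $g_i$ be the density proportional to $|u|1_{B_i}$. For some $w_1,w_2\in[0,1]$ we then have

$$K(\cdot,x)=\begin{cases}(1-w_2)g_1+w_2g_2,&x\in B_1,\\ w_1g_1+(1-w_1)g_2,&x\in B_2.\end{cases}$$

This is (1) with $\lambda=1-w_1-w_2\ne0$.

To exclude $\lambda<0$ in both cases, choose $A_i\subset B_i$ of finite positive measure, $i=1,2$. Let $\pi_{ji}$ be the value of $\int_{A_j}\hat f$ when $x_1\in B_i$ and $x_2,\dots,x_n\in B_1$. If $\lambda<0$, then $0\le\pi_{11}<\pi_{12}$ and $0\le\pi_{22}<\pi_{21}$. Put

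$$\phi=\frac{1_{A_1}}{\pi_{12}}-\frac{1_{A_2}}{\pi_{21}},\qquad h_*(y;x_1,\dots,x_n)=\phi(y)\phi(x_1)\prod_{i=2}^n1_{B_1}(x_i).\tag{11}$$

On samples where $h_*\ne0$, the product $\langle h_*,\hat f\rangle$ takes at most two values, both negative. Hence $\|\hat f+\varepsilon h_*\|<\|\hat f\|$ on all these samples, for a small fixed $\varepsilon>0$. Moreover,

$$E_f\langle h_*,f\rangle=\langle\phi,f\rangle^2\Big(\int_{B_1}f\Big)^{n-1}\ge0.$$

So $\hat f+\varepsilon h_*$ is an improvement of the excluded kind. Therefore $\lambda>0$.

*Sufficiency.* This part is valid for every $n$. Let $\hat f$ be a histogram, and suppose $\operatorname{MISE}_f(\tilde f)\le\operatorname{MISE}_f(\hat f)$ for all $f\in\mathcal F$. We show that $\tilde f=\hat f$ a.e.

Note first that $\sum w_j\|g_j\|^2<\infty$. This is trivial if $\lambda=1$. Otherwise apply (A) to the density $\sum w_jg_j/(1-\lambda)$, which lies in $\mathcal F$ by (1), and use $\|K(\cdot,x)\|\ge\lambda\|g_j\|$ on $B_j$.

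Put $\alpha_j=nw_j/\lambda$ and $I=\{j:\alpha_j>0\}$. For a finite set $J$ of indices outside $I$, let $E_J$ consist of the samples whose occupied cells outside $I$ are exactly those in $J$. These countably many sets cover almost all samples. We prove by induction on $|J|$ that $\tilde f=\hat f$ a.e. on $E_J$. We may assume that $E_J$ has positive measure.

Let $\Pi$ be the Dirichlet law of $p=(p_j)_{j\in I\cup J}$ with parameters $\alpha_j$ on $I$ and 1 on $J$. Put $f_p=\sum p_jg_j$. Then

$$\int\|f_p\|^2\,d\Pi\le\sum_j\|g_j\|^2\int p_j\,d\Pi<\infty,$$

so $f_p\in\mathcal F$ almost surely. A sample from $f_p$ lies in $E_{J'}$ for some $J'\subset J$. By induction, the contributions of the proper subsets to the two risks are equal. Cancel them, divide by $\prod_{j\in J}p_j$ and integrate over $p$. This gives

$$\int\|\tilde f-f_p\|^2\,d\nu\le\int\|\hat f-f_p\|^2\,d\nu,\tag{12}$$

where

$$d\nu=1_{E_J}(x_1,\dots,x_n)\,\frac{\prod_if_p(x_i)}{\prod_{j\in J}p_j}\,dx_1\cdots dx_n\,d\Pi(p).$$

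For each $j\in J$, a sample in $E_J$ has an observation in $B_j$. Summing over the possible indices of these observations bounds $\nu$ by a finite sum of probability measures. Under each of them $p$ has law $\Pi$, the chosen observations have densities $g_j$, and the rest are drawn from $f_p$. Every observation then has a marginal density in $\mathcal F$. So $\nu$ is finite and, by (A), so is the right side of (12).

Under $\nu$, the conditional law of $p$ given the sample is Dirichlet with parameters $\alpha_j+N_j$. These sum to $n/\lambda$, so the conditional mean of $f_p$ is $\hat f$. Thus (12) forces $\int\|\tilde f-\hat f\|^2\,d\nu=0$. The marginal density of the sample is positive a.e. on $E_J$, which completes the induction. □

Lemma 3 does not use (B). For kernel estimators we can therefore drop that condition, and also allow shrinkage or renormalization by a factor that depends on the data.

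COROLLARY 1. *Let $n\ge3$, let $\Omega=\mathbb R^d$ with Lebesgue measure, and let $K(y,x)=\kappa(y-x)$ for a nonzero $\kappa\in L^2$. If $\tau$ is a bounded statistic that is nowhere zero, then $\tau\hat f_{n,K}$ is inadmissible. If $\kappa$ is real analytic, Lemma* 1 *improves it strictly at every $f\in\mathcal F$.*

PROOF. The translates of $\kappa$ are distinct and have the same norm, so a line contains at most two of them. Hence $\dim V\ge2$, while (7) is impossible. By Lemma 3, (6) fails. Multiplying the estimator by $\tau$ multiplies $\Delta$ by a nonzero factor, so (6) still fails and Lemma 1 applies. If $\kappa$ is analytic, so is the function $\Delta$ belonging to $\hat f_{n,K}$. It is then nonzero a.e., and $G>0$ for almost every sample. □

The classification does not depend on the presence of rough densities in $\mathcal F$. Both parts of the next corollary apply, for instance, to the finite normal mixtures on $\mathbb R^d$.

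COROLLARY 2. *Assume the conditions of Theorem* 1, *and restrict $f$ to a class $\mathcal M\subset\mathcal F$ containing a positive density. If $\hat f_{n,K}$ is admissible over $\mathcal M$, it is a histogram. The converse holds if $\mathcal M$ is $L^2$-dense in $\mathcal F$ and $\sup_x\|K(\cdot,x)\|<\infty$.*

PROOF. The first assertion is contained in Theorem 1. For the second, given $f\in\mathcal F$, choose $f_k\in\mathcal M$ converging to $f$ in $L^2$ and a.e. By Scheffé's lemma they also converge in $L^1$. The histogram is bounded in $L^2$, so its risk at $f_k$ tends to its risk at $f$. By Fatou's lemma, an estimator that is no worse on $\mathcal M$ is no worse at $f$. By the sufficiency proof it equals the histogram a.e. □

The cells and shapes in (1) are arbitrary, but this freedom does not improve on the rate of the ordinary histogram.

COROLLARY 3. *Let $\Omega=\mathbb R^d$ with Lebesgue measure. Let $f_0,\dots,f_d$ be the normal densities with identity covariance centered at the origin and at the $d$ unit coordinate vectors. There is $c_d>0$ such that, for $n\ge3$, every admissible linear estimator satisfying* (A)–(C) *has*

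$$\max_{0\le i\le d}\operatorname{MISE}_{f_i}(\hat f_{n,K})\ge c_d\,n^{-2/(d+2)}.$$

PROOF. Let $R$ be the maximum, and let $c,C$ denote positive constants depending only on $d$. We may assume that $R$ is smaller than any given such constant. By Theorem 1, the mean of the estimator under $f_i$ is $m_i=\sum_jt_{ij}g_j$, where $t_{ij}=\lambda\int_{B_j}f_i+w_j>0$. Since $\|m_i-f_i\|^2\le R$,

$$2\lambda\ge\int|m_1-m_0|\ge\int_{[0,1]^d}|f_1-f_0|-2\sqrt R\ge c.$$

By Chebyshev's inequality there is a set $U\subset[0,1]^d$, of measure at least $1/2$, on which $|m_i-f_i|\le C\sqrt R$ for all $i$. On $U$ we have $m_0\ge c$ and

$$\big|m_i(y)/m_0(y)-e^{y_i-1/2}\big|\le C\sqrt R,\qquad1\le i\le d.$$

The ratios $m_i/m_0$ are constant on each cell. So $U\cap B_j$ has diameter at most $C\sqrt R$, and its measure $v_j$ is at most $CR^{d/2}$.

Since $\sum_jt_{0j}=1$, the cells with $t_{0j}>4v_j$ contribute at most $1/4$ to $\sum v_j$. Hence at least $cR^{-d/2}$ cells have $t_{0j}\le4v_j$. For each of these, with $p_j=\int_{B_j}f_0$,

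$$p_j\|g_j\|^2\ge cv_j\,t_{0j}^{-2}\int_{U\cap B_j}m_0^2\ge c.$$

At most one $p_j$ exceeds $1/2$. The integrated variance at $f_0$ therefore gives

$$R\ge\frac{\lambda^2}{n}\sum_jp_j(1-p_j)\|g_j\|^2\ge\frac{cR^{-d/2}}{n}.\qquad\square$$

Cubic cells of side $n^{-1/(d+2)}$ attain this rate, whereas the normal kernel attains $n^{-4/(d+4)}$ [Scott (1992)].

The same perturbations work for the Kullback–Leibler loss $\int f\log(f/\hat f)$, where all estimators are required to be densities.

COROLLARY 4. *Assume the conditions of Theorem* 1. *Suppose that $K>0$ and that $\hat f_{n,K}$ has finite Kullback–Leibler risk at some positive $f\in\mathcal F$. If it is admissible for that loss, it is a histogram. The converse holds when $\sum w_j\log(1/w_j)<\infty$.*

PROOF. Write $\hat f=\hat f_{n,K}$, take $h$ from (2), and let $Z=\int\hat fe^{h/4}$. Since $e^s\le1+s+s^2$ for $|s|\le1$, (4) and (5) give $Z\le1-G/16$. Replacing $\hat f$ by $\hat fe^{h/4}/Z$ changes the loss by $\log Z-\langle h,f\rangle/4$. By (3) the risk falls by at least $E_fG/16$. So admissibility implies (6).

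The necessity proof now gives either a one-cell histogram or (1) with $\lambda\ne0$. If $\lambda<0$, the normalization of $\hat fe^{\varepsilon h_*}$, with $h_*$ from (11) and $\varepsilon$ small, is an improvement in the same way.

For the converse, a one-cell histogram has zero risk at a positive density and so is admissible. With two or more cells, all $w_j$ are positive. The histogram is then the predictive density under the Dirichlet prior with parameters $\alpha_j$. Its Bayes risk is at most $(1-\lambda)^{-1}\sum w_j\log(1/w_j)$, and the marginal density of the sample is positive. It is therefore the a.e. unique Bayes rule, and is admissible. □

**Examples.** The ordinary histogram, with fixed cells whose volumes are finite and bounded away from zero, is admissible in every dimension. Thus no Stein effect appears, even with infinitely many cells. The estimator remains admissible when a fixed pseudocount is added to each of finitely many cells. In contrast, for $n\ge3$, Corollary 1 covers the normal, Laplace, Epanechnikov and Fourier integral kernels at every fixed bandwidth, whether or not they meet Cline's criterion.

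Other estimators can be checked by inspection. In a histogram, the cells are the level sets of $x\mapsto K(\cdot,x)$, and moving one observation between two cells changes the estimate only on those cells. The frequency polygon and the averaged shifted histogram on the line [Scott (1992)] fail this test, so they are inadmissible for $n\ge3$. On a finite set of categories, the kernel of Aitchison and Aitken (1976) shrinks the observed frequencies toward the uniform distribution and is admissible. Its product version on $\{0,1\}^d$, with $d\ge2$ and smoothing parameter strictly between $1/2$ and 1, fails the test.

For a series estimator on a space of finite measure, let $K(y,x)=\sum_{l\le m}\phi_l(y)\phi_l(x)$, where the $\phi_l$ are bounded and orthonormal and their span contains the constants. Then $\phi_l(x)=\langle K(\cdot,x),\phi_l\rangle$, so (1) forces every $\phi_l$ to be constant on cells. Nonconstant trigonometric and polynomial series on an interval are thus inadmissible for $n\ge3$. The Haar series truncated at a full resolution level is a histogram and is admissible.

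The condition $n\ge3$ cannot be weakened. Let $\Omega=[0,3)$ and let $g_j$ be uniform on $B_j=[j-1,j)$. For $x$ in $B_1$, $B_2$ and $B_3$, respectively, let $K(\cdot,x)$ equal

$$\tfrac23g_1+\tfrac13g_2,\qquad\tfrac13g_1+\tfrac23g_2,\qquad g_3.$$

This fails the test above. Let $n=2$ and suppose that $\tilde f$ is no worse than $\hat f_{2,K}$. On samples within $B_1\cup B_2$, or within $B_3$, the estimator is a histogram on that set, and the sufficiency proof shows that $\tilde f$ agrees with it. On the remaining samples, $\hat f_{2,K}$ is the posterior mean of $\frac12[pg_1+(1-p)g_2+g_3]$ with $p$ uniform on $[0,1]$. Hence $\tilde f$ agrees with it there too, and $\hat f_{2,K}$ is admissible.

Finally, the classification fails for $L_1$ loss. On $[0,1]$, let $\hat f$ be symmetric in the observations, with $0\le\hat f\le C<2$. An example is given by $K(y,x)=1+\frac12\cos2\pi(y-x)$. Suppose $\hat f+q$ has $L_1$ risk no larger than that of $\hat f$ throughout $\mathcal F$. Its risk at the uniform density is finite, so $q$ is integrable on $[0,1]^{n+1}$.

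Take a dyadic step density $g$ and a dyadic step function $s$, uniformly close enough to 1 and $1/2$ that $g/s>C$. For large $k$, let $A_k$ consist of the left fraction $s$ of each dyadic interval of length $2^{-k}$. Then $f_k=g1_{A_k}/s$ is a density, and $\hat f-f_k$ is negative exactly on $A_k$. Hence

$$\|\hat f+q-f_k\|_1-\|\hat f-f_k\|_1\ge\int(1-2\cdot1_{A_k})\,q\,dy.$$

Take expectations under $f_k$ and let $k\to\infty$. The bounded functions $1_{A_k}$ and $f_k$ converge weak-star to $s$ and $g$, as do their tensor products to the corresponding products. We obtain $\int(1-2s)E_gq\,dy\le0$. Since $1-2s$ is an arbitrary small dyadic step function, $E_gq=0$ a.e.

Polarization in $g$ shows that the average of $q$ over permutations of the sample integrates to zero on every dyadic box, and so vanishes. Thus $\hat f$ is the permutation average of $\hat f+q$, and by convexity its risk is nowhere larger. It is admissible under $L_1$ loss.
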